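# Multi-way Clustering and the Hyper-permanent of Sparse Hyper-stochastic Arrays

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the partitions of $m$ points into clusters of size $n$, weighted by an $n$-way affinity array. Their total weight is a hyper-permanent, and for $n\ge3$ it can vanish even when the array is hyper-stochastic. We prove that it takes the van der Waerden value, up to a factor $\exp(o(m))$, under two deterministic conditions: the projection of the array onto a graph has no small dense spots, and the array obeys no approximate modular constraint. The array may have as few as $m^{o(1)}$ non-zero entries per point. Under the same conditions its entries are asymptotically the true probabilities that $n$-tuples form clusters. When the first condition holds with polynomial strength, we obtain a deterministic fully polynomial approximation scheme. We apply the results to sampled affinity arrays, sparse regular hypergraphs and Latin squares.

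## 1. INTRODUCTION

We study the problem of dividing $m=nk$ points into $k$ clusters of $n$ points each, where every $n$-tuple $e$ carries an affinity $K_e\ge0$. A partition is given probability proportional to the product of the affinities of its clusters. The normalizing constant $Z(K)$ is the weighted number of perfect matchings of a hypergraph. If the points are of $n$ kinds and a cluster takes one of each kind, it is the hyper-permanent
$$hperm(K)=\sum_{\pi_2,\dots,\pi_n\in S_k}\ \prod_{i=1}^kK_{i,\pi_2(i),\dots,\pi_n(i)}.$$
One wants to know whether $Z(K)$ is positive, how large it is, and how likely a given tuple is to be a cluster. For $n\ge3$ the first question is already NP-complete.

Multiplying $K_e$ by $\prod_{i\in e}a_i$, with $a_i>0$, does not change the distribution. Shashua, Zass and Hazan [17] proposed rescaling in this way until the array is *hyper-stochastic*, meaning that the entries at every point sum to one. They interpret the result as co-clustering probabilities on the strength of a conditional independence assumption. Their convergence argument uses the hyper-permanent as a potential, so it is informative only when the hyper-permanent is positive. They also stress that only a small fraction of the tuples can be measured, and that projection onto a graph is least reliable when clusters are many and small.

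For $n=2$, the van der Waerden bound says that a doubly stochastic matrix has permanent at least $k!/k^k$. For $n=3$ there is no such bound. Put weight $1/k$ on the triples with $a+b+c\equiv0\pmod k$, where $k$ is even. This array is hyper-stochastic, but its hyper-permanent is zero because the labels of all the points sum to $k/2$ modulo $k$.

We show that, once the graph projection is sufficiently spread out, approximate constraints of this type are the only possible obstruction, even for very sparse arrays.

### 1.1 Previous Work on Hyper-permanents

For matrices, scaling approximates the permanent within an exponential factor [13], and a randomized approximation scheme is known [9]. Yi [19] gives deterministic schemes for classes of dense matrices.

For $n\ge3$, the general results concern dense arrays. Barvinok and Samorodnitsky [2] estimate $Z$ within a polynomial factor when all entries are comparable. Kwan, Safavi and Wang [12] estimate it within $\exp(o(m))$ for hypergraphs above the Dirac threshold. Both need order $m^{n-1}$ entries per point.

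For sparse arrays, small entries in the graph projection guarantee a matching that covers *almost* all points [11], and entropy gives an upper bound on the number of perfect matchings [14]. Covering every point is the difficult step. It is known for random hypergraphs of logarithmic degree [10]. The deterministic pseudo-randomness criterion of Hàn, Han and Morris [8] requires degrees above $m^{(n-1)/2}$. It uses absorption, which needs small configurations that can be matched in two ways, and very sparse hypergraphs need not contain any.

Closest to our result is the work of Eberhard, Manners and Mrazović. They count transversals asymptotically in group tables [5] and in strongly quasirandom Latin squares [6]. On those arrays their estimates are sharper than ours. Montgomery [15] shows that every large Latin square has a partial transversal missing at most one cell.

### 1.2 Contribution of this Work

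We give a deterministic criterion for a perfect matching that reaches down to degree $\exp(C\sqrt{\log m})$. It also gives the count, the co-clustering probabilities and an algorithm. The array need not resemble a uniform one.

We interpolate between the uniform array and the given one, as in Barvinok's method [1], and prove that the resulting polynomial has no zeros near $[0,1]$. Equations of Kirkwood–Salsburg type [16] control its logarithm as a formal series up to a high order. The main new step is a bound of $\exp(o(m))$ for the polynomial on a fixed *complex* neighborhood of $[0,1]$. We obtain it by building a partition one cluster at a time and placing all complex factors where about half the points are covered. Schwarz's lemma then turns the formal series into a true one.

## 2. PROBABILISTIC CLUSTERING FROM SPARSE HYPER-STOCHASTIC ARRAYS

Let $V=\{1,\dots,m\}$ be divided into blocks $W_b$ of sizes $m_b=n_bk$, where $\sum_bn_b=n$. A *tuple* is a set with $n_b$ points in each $W_b$. A single block gives super-symmetric arrays without repeated indices, and $n$ blocks give the hyper-permanent.

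Let $F\ge0$ be hyper-stochastic: $\sum_{e\ni i}F_e=1$ for every $i$. Its *graph projection* is $A_{ij}=\sum_{e\supseteq\{i,j\}}F_e$ for $i\neq j$, with $A_{ii}=0$. The rows of $A$ sum to $n-1$. Write $x^S=\prod_{i\in S}x_i$, let $\bar x_b$ be the mean of $x$ on $W_b$, and put
$$P(x)=\frac1k\sum_eF_ex^e,\qquad \mathrm{Var}(x)=\frac1m\sum_b\sum_{i\in W_b}|x_i-\bar x_b|^2 .$$
Our two conditions are
$$u^\top Av\le \frac Bm\|u\|_1\|v\|_1+\lambda\|u\|_2\|v\|_2\quad\text{for all }u,v\ge0,\tag{1}$$
$$|P(\zeta)|\le1-\gamma\,\mathrm{Var}(\zeta)+\lambda\quad\text{for all }\zeta\in\mathbb C^m\text{ with }|\zeta_i|=1.\tag{2}$$
Condition (1) holds if $A$ is a matrix with entries at most $B/m$ plus a matrix of spectral norm at most $\lambda$. Condition (2) says that if angles are assigned to the points so that nearly all tuples have nearly the same sum, then the angles are nearly constant on each block.

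The van der Waerden value is
$$Z_0=\frac{k^k}{k!}\prod_b\frac{m_b!}{m_b^{m_b}},$$
which equals $(k!/k^k)^{n-1}$ for the hyper-permanent.

**PROPOSITION 1 (main result).** *For every $n\ge2$, $B\ge1$ and $0<\gamma\le\frac12$ there are $C_*$ and $m_0$ with the following property. Let $m\ge m_0$, and let $F$ be hyper-stochastic and satisfy (1) and (2) with*
$$m^{-1/2}\le\lambda\le\exp(-C_*\sqrt{\log m}).$$
*Put $\rho_0=\lambda^{1/(n+5)}$. Then:*

*(i) $Z(F)=Z_0\exp(O(m\rho_0^2))$. In particular, the support of $F$ has a perfect matching.*

*(ii) Every tuple $e$ is a cluster with probability $(1+O(\rho_0))F_e$.*

*(iii) If $\lambda\le m^{-\alpha}$ for a fixed $\alpha>0$, then $Z(F)$ can be computed deterministically within a factor $1\pm\varepsilon$ in $(m/\varepsilon)^{O(1)}$ arithmetic operations.*

The lower bound on $\lambda$ is no restriction, since $\lambda$ can always be increased. Throughout, $m$ is large, and $C$, $c$ and implied constants are positive and depend only on $n,B,\gamma$ (and on $\alpha$ in part (iii)). The constant $C_*$ is chosen last.

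For $n=2$, condition (2) is a gap condition on the matrix itself. For $n\ge3$ it cannot be read from $A$: all Latin squares of a given order have the same projection, including the example in the introduction. Thus (2) supplies information that projection onto a graph loses.

To prove Proposition 1, let
$$P_0=\prod_b\bar x_b^{\,n_b},\qquad P_t=(1-t)P_0+tP .$$
Writing $[x^U]$ for the coefficient of $x^U$, define
$$h(t)=\frac{[x^V]P_t^k}{[x^V]P_0^k},\qquad h_e(t)=\frac{[x^V]\,x^eP_t^{k-1}}{[x^V]P_0^k}.$$
The denominator is $\prod_bm_b!/m_b^{m_b}=\exp(-m+O(\log m))$. Since $Z(F)=[x^V](kP)^k/k!$, we have $Z(F)=Z_0h(1)$. When this is positive, $e$ is a cluster with probability $F_eh_e(1)/h(1)$. Set
$$\sigma=m\lambda^{1/(16n)}.$$

**PROPOSITION 2.** *For all complex $t$ within distance $c$ of $[0,1]$, both $|h(t)|$ and $|h_e(t)|$ are at most $\exp(C\sigma)$.*

**Proof:** This is deferred to Appendix B. □

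## 3. THE HYPER-PERMANENT ALGORITHM

We derive an update rule whose fixed point determines the Taylor series of $\log h$. Define a linear functional $\Lambda$ on polynomials. It vanishes on monomials divisible by a square, and
$$\Lambda(x^S)=\prod_b\frac{m_b^{s_b}(m_b-s_b)!}{m_b!},\qquad s_b=|S\cap W_b|.$$
The binomial theorem gives
$$h(t)=\Lambda\big((1-t+tP)^k\big),\qquad h_e(t)=\Lambda\big(x^e(1-t+tP)^{k-1}\big).$$

Put $y=x-\mathbf 1$. For $i\in W_b$ let $\mathcal D_i=x_i\big(\partial_i-m_b^{-1}\sum_{j\in W_b}x_j\partial_j\big)$. If $\deg g<k$, then
$$\Lambda(\bar y_b\,g)=0,\qquad \Lambda(y_ig)=-\Lambda(\mathcal D_ig).\tag{3}$$
It suffices to check monomials, and all terms vanish unless $g=x^S$. The first identity is then immediate. In the second, both sides equal $-\Lambda(g)$ if $i\in S$, and $\Lambda(g)s_b/(m_b-s_b)$ otherwise.

Since $F$ is hyper-stochastic, we can write
$$P=1+\frac1k\sum_jy_j+u,\qquad k\,\partial_jP=1+(Ay)_j+v_j,$$
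where $u$ and $v_j$ consist of square-free monomials in $y$ of degree at least two, and $v_j$ does not involve $y_j$. Euler's identity gives $k\mathcal D_jP=x_j(k\partial_jP-P)$.

Define the formal power series
$$\langle g\rangle=\Lambda\big(g\,(1-t+tP)^k\big)/h(t).$$
Let $\Pi$ be the matrix that averages over blocks. It commutes with $A$, and we put $A'=A(I-\Pi)$. Apply the second identity in (3) to $g(1-t+tP)^{k+1}$, and use the first to discard block sums of $y$. This gives
$$\big\langle g\,(y+tA'y)_j\big\rangle=-t\langle gN_j\rangle-\langle(1+tu)\mathcal D_jg\rangle,$$
where
$$N_j=y_ju+(1+1/k)(1+y_j)\big((Ay)_j+v_j-u\big)-(Ay)_j .$$
We use such identities only through orders $t^d$ with $\deg g+nd\le k/2$, where (3) applies.

Let $G=(I+tA')^{-1}$. For a non-empty set $S$, a point $i\in S$ and $g=y^{S\setminus i}$, we obtain
$$\langle y^S\rangle=-\sum_jG_{ij}\Big(t\langle gN_j\rangle+\langle(1+tu)\mathcal D_jg\rangle\Big).\tag{4}$$
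Since $\Lambda$ kills multiples of $x_l^2$, we may replace $y_l^2$ by $-1-2y_l$. The right side of (4) then becomes a combination of series $\langle y^T\rangle$, with $\langle y^\emptyset\rangle=1$. This is the update rule. We choose $i\in S$ to minimize $\sum_{l\in S}M_{il}$, where
$$M=\frac1m\mathbf 1\mathbf 1^\top+\sum_{j=1}^{2p}A^j,\qquad p=\Big\lceil\frac{\log m}{\log(1/\lambda)}\Big\rceil .$$
The quantities of interest are recovered from
$$\frac{d}{dt}\log h=k\sum_{j\ge0}(-t)^j\langle u^{j+1}\rangle,\qquad \frac{h_e}h=\sum_{j\ge0}(-t)^j\langle x^eu^j\rangle.\tag{5}$$

To reach $t=1$ we substitute, as in [1],
$$t=\varphi(s)=-\eta\log\big(1-(1-\exp(-1/\eta))s\big),$$
with $\eta$ a small constant. Then $\varphi(0)=0$ and $\varphi(1)=1$. For some constant $\beta>1$, the disc $|s|\le\beta^2$ is mapped within distance $2\eta$ of $[0,1]$. From now on all series are in $s$, and
$$\Big\|\sum_ja_js^j\Big\|_d=\sum_{j\le d}|a_j|\beta^j .$$

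**PROPOSITION 3.** *There is $\Gamma=C^p$ for which the following holds. Let $1\le L\le k/2$ and $\rho=(\lambda+L/m)^{1/(n+5)}$, and suppose $\Gamma\rho\le\frac12$. Then the update (4) contracts distances between families of series $(\mu_S)$ by the factor $\Gamma\rho$, in the norm*
$$\max_{|S|+nd\le L}\rho^{-|S|}\|\mu_S\|_d .$$
*Moreover, if $n(d+1)\le L$, then $\|\log h\|_d\le Cm\rho^2$ and $\|h_e/h-1\|_d\le C\rho$.*

**Proof:** This is deferred to Appendix A. □

Note that $p\le1+C_*^{-2}\log(1/\lambda)$. Taking $C_*$ large therefore makes $C^p$ smaller than any prescribed positive power of $1/\lambda$.

### 3.1 From the Formal Series to the Hyper-permanent

**Proof of Proposition 1(i) and (ii):** Apply Proposition 3 with $L_0=m\lambda$ and with $L_1=m\lambda^{1/(32n)}$. Both choices are allowed when $C_*$ is large. Put $d_j=\lfloor L_j/n\rfloor-1$. Then $d_0\ge c\sqrt m$ and $d_1/\sigma\to\infty$.

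Let $\Phi$ and $\Psi_e$ be the Taylor polynomials of degree $d_1$ of $\log h$ and $h_e/h$. Use $L_0$ for the coefficients up to order $d_0$, and $L_1$ for the rest. On $|s|\le\beta^{1/2}$ this gives
$$|\Phi|\le Cm\rho_0^2+Cm\beta^{-d_0/2}=O(m\rho_0^2),\qquad|\Psi_e-1|=O(\rho_0).$$

The functions
$$h\exp(-\Phi)-1\qquad\text{and}\qquad h_e\exp(-\Phi)-\Psi_e$$
vanish to order $d_1$ at $s=0$. Since $m\rho_0^2\le\sigma$, Proposition 2 bounds them by $\exp(C\sigma)$ on $|s|\le\beta^{1/2}$. By Schwarz's lemma, on $|s|\le\beta^{1/4}$ they are at most
$$\exp(C\sigma)\,\beta^{-d_1/4}\le\exp(-cd_1).$$
Hence $h$ has no zero on that disc, $\log h=O(m\rho_0^2)$ there, and $h_e/h=1+O(\rho_0)$. Now take $s=1$. □

### 3.2 Summary: the Approximation Scheme

Let $\ell=\log(m/\varepsilon)$. If $\ell\ge cm$, dynamic programming over subsets computes $Z(F)$ exactly in $\exp(O(\ell))$ operations. Otherwise:

1. Set $d=\lceil C\ell\rceil$ and $L=n(d+1)$. Take $\rho$ as in Proposition 3, and $J=\lceil C\ell/\log(1/\rho)\rceil$.
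2. Start from $\mu_\emptyset=1$ and $\mu_S=0$ for $S\ne\emptyset$. Apply (4) $J$ times, keeping the orders $d'$ with $|S|+nd'\le L$.
3. Use the terms $j<J$ of (5) to approximate the series of $\log h$ through order $d$. Evaluate it at $s=1$, exponentiate, and multiply by $Z_0$.

**Proof of Proposition 1(iii):** Here $\Gamma=O(1)$, so $\Gamma\rho\le\sqrt\rho\le\frac12$ when $c$ is small. By Section 3.1 and Cauchy's estimate, truncation at order $d$ changes $\log h(1)$ by $O(m\beta^{-d/4})$. By Proposition 3 and (8) in Appendix A, stopping the iteration and the sum at $J$ changes it by $O(m\rho^{J/2})$. Both errors are below $\varepsilon/4$ for suitable constants.

Step 3 depends only on sets of size at most $2nJ$. There are $(Cm/J)^{O(J)}$ such sets. This number is $\exp(O(\ell))$, because $\lambda\le m^{-\alpha}$ implies $\log(m/J)=O(\log(1/\rho))$. Each update takes polynomially many operations. □

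## 4. APPLICATIONS

We begin with the sampled arrays of [17], using a single block. A hyper-stochastic rescaling is unique when it exists. In that case the normalization of [17] converges to it, being an instance of generalized iterative scaling [4].

**PROPOSITION 4.** *Let $F^0$ be hyper-stochastic, have entries at most $Bm^{1-n}$, and satisfy (2) with $\lambda=m^{-1/2}$. Keep each tuple independently with probability $\pi$, where $D=\pi m^{n-1}\ge\exp(C'\sqrt{\log m})$ and $C'$ is a large constant. With probability $1-o(1)$, the sampled array has a hyper-stochastic rescaling to which Proposition 1 applies. Every sampled tuple is then a cluster with probability $(1+o(1))F^0_e/\pi$.*

**Proof:** Let $K$ be the sampled array divided by $\pi$, so that its entries are at most $B/D$. Put $\nu=\max(\sqrt{\log m/D},\,m^{-1/2})$. The scalar and matrix Bernstein inequalities [18] give, with probability $1-o(1)$,
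$$\sum_{e\ni i}K_e=1+O(\nu),\qquad\|A_K-A_{F^0}\|=O(\nu),\qquad\sup_{|\zeta_i|=1}|P_K(\zeta)-P_{F^0}(\zeta)|=O(\nu).$$
The last estimate uses a union bound over a net of $m^{O(m)}$ points. Thus $A_K$ satisfies (1) with $\lambda=O(\nu)$.

By (6) of Appendix A, applied to $F^0$, we have $I+A_K\succeq cI$. The expansion (7), applied to $A_K$ with $t=1$, then bounds the $\ell_\infty$ operator norm of $(I+A_K)^{-1}$ by $\nu^{-1/4}$ when $C'$ is large.

The equations $\sum_{e\ni i}K_e\exp(\sum_{j\in e}z_j)=1$ can be written as $(I+A_K)z=R(z)$. On the ball $\|z\|_\infty\le\sqrt\nu$, the map $R$ has size $O(\nu)$ and Lipschitz constant $O(\sqrt\nu)$. The contraction principle gives a solution in this ball. The rescaled array satisfies (1) and (2) with constants $2B$ and $\gamma$, and with $\lambda=O(\sqrt\nu)$. □

If $F\ge\theta F'$ and both arrays are hyper-stochastic, then (2) passes from $F'$ to $F$, with $\gamma$ replaced by $\theta\gamma$. The uniform array satisfies (2), and normalization preserves comparability of entries [2, Lemma 4.1]. So Proposition 4 covers every affinity function bounded between two positive constants.

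Randomness is not needed. Consider a $D$-regular $n$-uniform hypergraph with $n\mid m$, and put $F=1/D$ on its edges. Suppose that all eigenvalues of $A$ except the largest have modulus at most $\lambda\le\exp(-C_*\sqrt{\log m})$, and that (2) holds. Then the hypergraph has $D^kZ_0\exp(o(m))$ perfect matchings, and every edge lies in a fraction $(1+o(1))/D$ of them.

For Latin squares, condition (1) is automatic. Put $F=1/k$ on the triples (row, column, symbol), so that $A_{ij}\le3/m$.

**PROPOSITION 5.** *Fix $\gamma>0$. A Latin square of large order $k$ that satisfies (2) with $\lambda=(3k)^{-1/2}$ has $(k!^2/k^k)\exp(O(k^{7/8}))$ transversals. Every cell lies in a fraction $(1+O(k^{-1/16}))/k$ of them.*

**Proof:** The number of transversals is $k^kZ(F)$. Apply Proposition 1. □

As a check, take the table of a perfect group. Its non-trivial irreducible representations have dimension at least two. If $V_1,V_2,V_3$ are the variances of $\zeta$ on the three blocks, the convolution inequality for quasirandom groups [7] gives
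$$|P(\zeta)|\le\prod_b\sqrt{1-V_b}+2^{-1/2}\prod_b\sqrt{V_b}\le1-(1-2^{-1/2})\mathrm{Var}(\zeta).$$
We thus recover the known Hall–Paige theorem for large perfect groups (see [5]).

The method has limits. It counts partitions without constructing one, and the algorithm takes (2) as a promise. We do not know whether a small constant $\lambda$ suffices for $Z(F)>0$.

## APPENDIX

## A. PROOF OF CONTRACTION: THE UPDATE RULE

We prove Proposition 3.

**Bounds on $G$.** Taking $u=Av$ in (1) gives $\|Av\|_2\le B\|v\|_1/\sqrt m+\lambda\|v\|_2$ for $v\ge0$. Iterating from a coordinate vector shows that every column of $A^p$ has Euclidean norm at most $C^p/\sqrt m$. The same then holds for $A'^p$.

We claim that
$$I+A'\succeq(\gamma/n)I.\tag{6}$$
Let $v$ be a unit eigenvector of $A'$ with eigenvalue $\mu\le-\frac12$. It has zero block means, and the column bound gives $\|v\|_\infty\le C^p/\sqrt m$. Put $\tau=\lambda^{1/4}$ and $\zeta_j=\exp(\mathrm i\tau\sqrt m\,v_j)$. All the angles are $o(1)$, so $\mathrm{Var}(\zeta)=(1+o(1))\tau^2$. Also $\sum_eF_e(\sum_{j\in e}v_j)^2=1+\mu$, so
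$$\mathrm{Re}\,P(\zeta)\ge1-n\tau^2(1+\mu)/2 .$$
Comparing with (2) proves (6).

Consequently $\|G\|\le C$ on $|s|\le\beta^2$ if $\eta$ is small. In the identity
$$G=\sum_{j=0}^{2p-1}(-tA')^j+t^{2p}A'^pGA'^p,\tag{7}$$
the last term has entries at most $C^p/m$. So does $A'^j-A^j$ for $1\le j<2p$. Cauchy's estimate now gives
$$\|G_{il}\|_d\le\delta_{il}+C^p\Big(\frac1m+\sum_{j=1}^{2p-1}(A^j)_{il}\Big).$$
The row sums of this bound are at most $C^p$. Applying (1) to $\mathbf 1_S$ and $A^{j-1}\mathbf 1_S$, and averaging over $S$, shows that the chosen point $i$ satisfies
$$\sum_{l\in S}M_{il}\le C^p(\lambda+|S|/m).$$

**The contraction.** The *weight* of a collection of monomials in $y$ is the sum of the moduli of their coefficients. By its definition, $N_j$ has degree at most $n+1$ and weight $O(1)$. Its monomials that are linear or not square-free have weight $O(1/m)$, and it has no constant term. For $l\ne j$, its monomials containing $y_l$ have weight $O(A_{jl}+1/m)$.

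We split the terms of (4) into two classes.

The first class comes from the square-free monomials of $N_j$ that have degree at least two and avoid $S\setminus i$. They produce sets $T$ with $|T|\ge|S|+1$. Their total weight, including the factors $G_{ij}$, is at most $C^p$.

The second class consists of all other terms. For $j\in W_b$,
$$\mathcal D_jg=\mathbf 1_{j\in S\setminus i}\;x_jy^{S\setminus\{i,j\}}-\frac{x_j}{m_b}\sum_{l\in(S\setminus i)\cap W_b}x_ly^{S\setminus\{i,l\}}.$$
So for a given $j$ the second class has weight $O(\mathbf 1_{j\in S\setminus i}+\sum_{l\in S}A_{jl}+|S|/m)$. Summing against $\|G_{ij}\|_d$ gives at most
$$C^p\sum_{l\in S}M_{il}\le C^p\rho^{n+5}.$$
Each of these terms is a monomial $y^{S'}$, with $|S'|\ge|S|-2$, times a monomial of degree at most $n+2$. After removing squares it yields sets with $|T|\ge|S|-n-4$, with bounded coefficients.

In both classes $|T|\le|S|+n$, and every term with $|T|>|S|$ carries a factor $t$. The seminorms $\|\cdot\|_d$ are submultiplicative, and $\|tf\|_d\le C\|f\|_{d-1}$. Hence the update stays within the range $|S|+nd\le L$, and its norm is at most
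$$C^p(\rho+\rho^{n+5}\rho^{-n-4})\le\Gamma\rho .$$

The family $\langle y^S\rangle$ is a fixed point with $\langle1\rangle=1$. Its norm $\mu$ therefore satisfies $\mu\le\max(1,\mu/2)$. Thus $\|\langle y^S\rangle\|_d\le\rho^{|S|}$ whenever $|S|+nd\le L$.

**The two series.** For $f=\sum_Sf_Sy^S$ put $|f|_\rho=\sum_S|f_S|\rho^{|S|}$. The polynomial $u$ has weight $O(1)$, and its monomials meeting a set $S$ have weight $O(|S|/m)$. For $\deg f\le L$, after removing squares,
$$|uf|_\rho\le C(\rho^2+\rho^{-n}L/m)|f|_\rho\le C\rho^2|f|_\rho.\tag{8}$$
Also $|x^e-1|_\rho\le C\rho$. In the $j$-th term of either sum in (5), the polynomial has degree at most $n(j+1)$ and is needed only through order $d-j$. The bound on $\langle y^S\rangle$ therefore applies. Both sums are dominated by geometric series, which gives the stated estimates. □

## B. PROOF OF BOUNDEDNESS: THE INTERPOLATING POLYNOMIAL

We prove Proposition 2 after four auxiliary statements. Fix $t\in[0,1]$. Then $P_t(x)=\mathbb E\,x^e$ for a random ordered tuple $e=(i_1,\dots,i_n)$, with repeated indices allowed in the part coming from $P_0$. Each $i_l$ is uniform on $V$. For $l\ne l'$, condition (1) gives
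$$\Pr(i_l=i,\ i_{l'}=j)\le C(A_{ij}+1/m)/m\le C\lambda/m.\tag{9}$$
Products of vectors below are taken entrywise. We begin with a weighted form of the upper bound in [14].

**PROPOSITION 6.** *If $0<w_i\le C$ and $|U|=nj$, then*
$$w^U\,[x^U]P_t^j\le\prod_{l=1}^j\Big((l/j)^nP_t(w\mathbf 1_U)+C\lambda\Big).$$
*Furthermore, for $\varrho\ge c$,*
$$\prod_{l=1}^j\big((l/j)^n\varrho+C\lambda\big)\le\varrho^j\exp(-nj+C\sigma).\tag{10}$$

**Proof:** Let $R=\sum_eR_ex^e$ be the square-free part of $P_t(wx)$. The left side of the first inequality is the sum of $\prod R_e$ over ordered partitions of $U$. Let $U_l$ be the union of the last $l$ cells. Choosing cells one at a time, with probabilities proportional to $R_e$, shows that
$$\sum_{\text{ordered partitions}}\frac{\prod R_e}{\prod_lR(\mathbf 1_{U_l})}\le1 .$$
Fix a partition and order it at random. By (9), the tuples with two points in one cell have total weight $O(\lambda)$. Therefore $\mathbb ER(\mathbf 1_{U_l})\le(l/j)^nR(\mathbf 1_U)+C\lambda$. Jensen's inequality for the convex function $1/\prod_l z_l$ gives the first claim.

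The second follows from Stirling's formula and $\int_0^\infty\log(1+C\lambda z^{-n})\,dz=O(\lambda^{1/n})$. □

The next statement uses the familiar device of conditioning on a few random coordinates, as in [3].

**PROPOSITION 7.** *Let $\omega_1,\dots,\omega_m$ be discrete random variables, and let $X_i$ be a bounded complex function of $\omega_i$. There is a random set $\Theta$, independent of $\omega$ and with $\mathbb E|\Theta|\le C\sigma$, that has the following property. Let $\mathcal F$ be generated by $(\Theta,\omega_\Theta)$, and put $\hat X=\mathbb E[X\mid\mathcal F]$. For every $\mathcal F$-measurable vector $w$ with bounded entries,*
$$\mathbb E\,|P_t(wX)-P_t(w\hat X)|\le C\sigma/m .$$
*The set $\Theta$ does not depend on $t$ or $w$.*

**Proof:** Put $\theta=\lambda^{1/(2n)}$ and $N=\lceil\theta^{-1/2}\rceil$. In each of $N$ rounds, reveal every $\omega_i$ independently with probability $\theta$. The conditional means of $X$ form a bounded martingale. So in some round they move from $\hat X$ to $\hat X'$ with $\mathbb E\|\hat X'-\hat X\|_2^2\le Cm/N$. Let $\Theta$ be the set revealed before that round, and $\Theta'$ the set drawn in it. Then $\mathbb E|\Theta|\le N\theta m\le C\sigma$.

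Write
$$Q=P_t(wX)-P_t(w\hat X)=\frac1m\sum_i(X_i-\hat X_i)Y_i,$$
$$Y_i=mw_i\int_0^1(\partial_iP_t)\big(w(zX+(1-z)\hat X)\big)\,dz.$$
Each of $Y_i$ and $Q$ has the form $\sum_Sc_S\psi_S$. Here $|S|\le n$, the variable $\psi_S$ is bounded and determined by $\mathcal F$ and $\omega_S$, and $c_S\ge0$. By (9), $\sum_Sc_S=O(1)$ and $\sum_{S\ni l}c_S=O(\lambda)$ for every $l$.

Given $\omega$ and $\Theta$, the sum $\sum_{S\subseteq\Theta'}\theta^{-|S|}c_S\psi_S$ is an unbiased estimate of $\sum_Sc_S\psi_S$. Its variance is $O(\lambda\theta^{-n})=O(\sqrt\lambda)$, because only intersecting sets are correlated. After clipping these estimates, $Y_i\bar Q$ is within $O(\lambda^{1/4})$ in mean of a bounded variable $T_i$ that is known at the end of the round. Hence
$$\mathbb E|Q|^2\le\frac1m\sum_i\big|\mathbb E(\hat X'_i-\hat X_i)T_i\big|+C\lambda^{1/4}\le CN^{-1/2}+C\lambda^{1/4}\le C\lambda^{1/(8n)}.\qquad\square$$

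From now on we work modulo all $x_i^2$, and $\|g\|$ is the Euclidean norm of the coefficients of $g$ in the basis $x^U$. Let $a_0\le1/(8n)$ and $\delta$ be small positive constants.

**PROPOSITION 8.** *Let $a=j/k$ satisfy $|a-\frac12|\le a_0$. Call a set $U$ of size $nj$ typical if $P_t(\mathbf 1_U)\le(1+\delta)a^n$. Let $f=\sum f_Ux^U$ be the part of $P_t^j$ supported on typical sets. Then*
$$\log\|f\|^2\le m\big(a\log a-(1-a)\log(1-a)-2a\big)+C\sigma .$$

**Proof:** Assume $f\ne0$, and draw $U$ with probability $f_U^2/\|f\|^2$. With $H$ denoting entropy,
$$\log\|f\|^2=H(U)+2\,\mathbb E\log f_U .$$
Apply Proposition 7 to $\omega=X=\mathbf 1_U$, and put $v=\hat X$. Then $\sum_iv_i=am$. The binary entropy function has second derivative at most $-4$, so subadditivity gives
$$H(U)\le C\sigma+\mathbb E\sum_iH(v_i)\le C\sigma+mH(a)-2\,\mathbb E\|v-a\|_2^2 .$$

Let $T=\{i:|v_i-a|>1/(8n)\}$ and $\xi=v/a$. Put $w_i=1$ on $T$ and $w_i=\xi_i^{1/n-1}$ elsewhere. Let $Q=P_t(wX)-P_t(wv)$ and $f_*=a^{am}\exp(-am)$. By Proposition 7 it suffices to prove, for every outcome of $\mathcal F$, that
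$$\mathbb E[\log(f_U/f_*)\mid\mathcal F]\le\|v-a\|_2^2+C\sigma+Cm\,\mathbb E[|Q|\mid\mathcal F].\tag{11}$$

For typical $U$, Proposition 6 with unit weights gives $\log(f_U/f_*)\le\delta m+C\sigma$. So we may assume $\|v-a\|_2^2\le\delta m$.

The vector $z=w\xi$ equals $\xi$ on $T$ and $\xi^{1/n}$ elsewhere. For every tuple,
$$z^e\le1+\frac1n\sum_{i_l\notin T}(\xi_{i_l}-1)+\sum_{i_l\in T}(\xi_{i_l}-1)+C\sum_{l\ne l'}\mathbf 1_T(i_l)\,|\xi_{i_{l'}}-1| .$$
If no index lies in $T$, this is the arithmetic-geometric means inequality. If exactly one index $i$ does, apply that inequality to the first term of
$$z^e=z^{e\setminus i}+(\xi_i-1)+(\xi_i-1)(z^{e\setminus i}-1).$$
If two or more do, the last sum dominates.

Take expectations, using $\sum_i(\xi_i-1)=0$. The last sum is controlled by (9) and (1), together with $|T|\le C\|v-a\|_2^2$ and $\|\xi-1\|_1\le C\sqrt\delta\,m$. We obtain
$$P_t(z)\le\kappa:=1-\frac{n-1}m\sum_{i\notin T}(\xi_i-1)+\frac{C(\sqrt\delta+\lambda)}m\|v-a\|_2^2,$$
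and $\kappa\ge\frac12$ when $\delta$ is small.

Now take logarithms in Proposition 6 with the weights $w$. Apply Jensen's inequality to each factor, and then (10) with $\varrho=a^n\kappa+\mathbb E[|Q|\mid\mathcal F]$. Up to the last two terms of (11), the left side of (11) is at most
$$j(\kappa-1)-\sum_iv_i\log w_i\le\Big(1-\frac1n\Big)\sum_{i\notin T}\Big(v_i\log\frac{v_i}a-v_i+a\Big)+C(\sqrt\delta+\lambda)\|v-a\|_2^2 .$$
Each summand is at most
$$\frac{(v_i-a)^2}{2\min(v_i,a)}\le\frac{(v_i-a)^2}{1-1/(2n)}.$$
Since $1-1/n<1-1/(2n)$, inequality (11) holds when $\delta$ is small. □

Condition (2) enters in the next statement. Its proof views a polynomial as a state of $m$ qubits and follows the measurement argument of Brandão and Harrow [3].

**PROPOSITION 9.** *Let $g$ be homogeneous of degree $am$, with $|a-\frac12|\le a_0$. For complex $z$ with $|z|\le c$,*
$$\|P_{t+z}\,g\|\le\big(a(1-a)\big)^{n/2}(1+C\sigma/m)\,\|g\| .$$

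**Proof:** Let $\|g\|=1$, and regard $g$ as a vector in $(\mathbb C^2)^{\otimes m}$. Multiplication by $x_i$ acts on the $i$-th factor as $(\tau_1-\mathrm i\tau_2)/2$, where $\tau_1,\tau_2,\tau_3$ are the Pauli matrices.

Measure each qubit along an independent, uniformly chosen Pauli axis. Record the outcome as a signed coordinate vector $\omega_i\in\mathbb R^3$, and put $X_i=\frac32(\omega_{i,1}-\mathrm i\,\omega_{i,2})$. For disjoint sets $S$ and $S'$, the mean of $X^S\bar X^{S'}$ is the inner product of $x^Sg$ with $x^{S'}g$. Two independent tuples contain a repeated index with probability $O(1/m)$. Proposition 7, applied to $P_0$ and to $P$, therefore gives
$$\|P_{t+z}g\|^2=\mathbb E|P_{t+z}(X)|^2+O(1/m)=\mathbb E|P_{t+z}(\hat X)|^2+O(\sigma/m).$$

For $i\notin\Theta$, the conditional state of qubit $i$ is a positive semidefinite matrix with diagonal $(1-v_i,v_i)$ and off-diagonal modulus $|\hat X_i|$. Hence $|\hat X_i|^2\le v_i(1-v_i)$. For $i\in\Theta$, reset $\hat X_i=v_i=0$. This changes $P_{t+z}(\hat X)$ by $O(|\Theta|/m)$. Since $g$ is homogeneous, $am-|\Theta|\le\sum_iv_i\le am$.

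Put
$$x=\frac{\hat X}{\sqrt{a(1-a)}},\qquad r_i=\sqrt{\frac{v_i(1-v_i)}{a(1-a)}},\qquad\Delta=\frac1m\sum_i(|x_i|-1)^2,$$
so that $|x_i|\le r_i$. It remains to show that $|P_{t+z}(x)|\le1+O(\lambda+|\Theta|/m)$.

We first treat the moduli. Let $\ell_a$ be the derivative of $r_i^n$ with respect to $v_i$ at $v_i=a$. The ratio
$$\frac{1+\ell_a(v_i-a)-r_i^n}{(v_i-a)^2}$$
extends continuously in $(v_i,a)$, and it is at least $4$ when $a=\frac12$. So it is at least $1$ when $a_0$ is small. Also $|r_i-1|\le C|v_i-a|$, and $r_i^n-|x_i|^n\ge c(r_i-|x_i|)^2$ when $r_i\ge\frac12$. When $r_i<\frac12$ we have $|v_i-a|\ge c$. In either case,
$$|x_i|^n\le1+\ell_a(v_i-a)-c(|x_i|-1)^2 .$$
The arithmetic-geometric means inequality now gives
$$P_t(|x|)\le\frac1m\sum_i|x_i|^n\le1-c\Delta+O(|\Theta|/m).\tag{12}$$

We next treat the phases. Write $x=\zeta|x|$ with $|\zeta_i|=1$. Since $|P_0(\zeta)|\le\min_b|\bar\zeta_b|\le1-\frac12\mathrm{Var}(\zeta)$, condition (2) holds for $P_t$. Choose $\chi$ of modulus one with $\chi P_t(x)=|P_t(x)|$. Then
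$$P_t(|x|)-|P_t(x)|=\mathbb E_e\,|x^e|\big(1-\mathrm{Re}\,\chi\zeta^e\big)\ge\tfrac12\big(\gamma\mathrm{Var}(\zeta)-\lambda\big)-C\Delta,$$
because $\Pr_e(|x^e|<\frac12)\le C\Delta$. The left side is non-negative, so we may multiply the right side by a small constant. Combining this with (12) and $\mathrm{Var}(x)\le2\mathrm{Var}(\zeta)+2\Delta$ gives
$$|P_t(x)|\le1-c\,\mathrm{Var}(x)+O(\lambda+|\Theta|/m).$$

Finally, $P$ and $P_0$ have the same value and gradient at every vector that is constant on blocks. Taylor expansion at $\Pi x$ gives $|P(x)-P_0(x)|\le C\,\mathrm{Var}(x)$. Since $P_{t+z}=P_t+z(P-P_0)$, the claim follows for small $|z|$. □

**Proof of Proposition 2:** The polynomial $h$ is a combination of the $h_e$ with the coefficients of $P_t$, whose moduli have bounded sum. So it suffices to treat $h_e$. Put $q=P-P_0$. We show that for all $t\in[0,1]$ and all $l$,
$$\binom{k-1}l\,\big|[x^V]\,x^eq^lP_t^{k-1-l}\big|\le C^l\exp(-m+C\sigma).\tag{13}$$
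Summing the Taylor series of $h_e$ at $t$ then proves the proposition.

First, for every $0\le i\le k-1$,
$$[x^V]\,x^eP^iP_0^{k-1-i}\le\exp(-m+C\sigma).\tag{14}$$
To see this, apply Proposition 6 to $U=V\setminus e$ with parameter $t=i/(k-1)$. In the binomial expansion of $P_t^{k-1}$ all terms are non-negative, and the $i$-th has coefficient at least $1/k$.

Fix a small constant $c_1$. For $l>c_1k$, (14) implies (13), since $2^{k+l}\le C^l$. So let $l\le c_1k$, and put
$$j=\lceil(\tfrac12-a_0)k\rceil,\qquad a=j/k,\qquad k_0=k-1-2j.$$
Split $P_t^j=f+f'$, with $f$ as in Proposition 8. The polynomial in (13) is $x^eq^lP_t^{k_0-l}(f+f')^2$.

*Terms containing $f'$.* Replace $q$ by $P+P_0$. The coefficient $[x^V]x^e(P+P_0)^lP_t^{k-1-l}$ is a sum of non-negative weights over ordered partitions. These weights are unchanged when the $k-1-l$ cells supplied by $P_t$ are permuted.

Let $U$ be the union of $j$ of these cells, chosen at random. As in Proposition 6,
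$$\mathbb EP_t(\mathbf 1_U)\le\Big(\frac j{k-1-l}\Big)^n+C\lambda\le(1+\delta/2)a^n$$
when $c_1$ is small. Exchanging one cell changes $P_t(\mathbf 1_U)$ by $O(1/k)$. By Azuma's inequality for random permutations, $U$ is atypical with probability at most $\exp(-c\delta^2k)$. By (14), the terms containing $f'$ contribute to (13) at most
$$\binom{k-1}l2^{l+1}\exp(-c\delta^2k)\exp(-m+C\sigma).$$
This is at most $\exp(-m+C\sigma)$ when $c_1$ is small in terms of $\delta$.

*The term containing $f^2$.* We have
$$\binom{k_0}l[x^V]\,x^eq^lP_t^{k_0-l}f^2=[z^l]\,[x^V]\big(x^eP_{t+z}^{k_0}f\big)f .$$
For any $g$, the Cauchy–Schwarz inequality gives $|[x^V]gf|\le\|g\|\|f\|$, and multiplication by $x^e$ does not increase norms. Apply Proposition 9 $k_0$ times, and then Cauchy's estimate in $z$. The right side has modulus at most
$$C^l\exp(C\sigma)\,\|f\|^2\prod_{i=j}^{j+k_0-1}\Big(\frac ik\Big(1-\frac ik\Big)\Big)^{n/2}.$$
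The logarithm of the product is
$$m\int_a^{1-a}\log v\,dv+O(1)=m\big((1-a)\log(1-a)-a\log a-1+2a\big)+O(1).$$
Adding the bound on $\log\|f\|^2$ from Proposition 8 gives $-m+O(\sigma)$. Since $\binom{k-1}l\le C^l\binom{k_0}l$ when $c_1$ is small, (13) follows. □
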